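# Correlated Rounding for the Multidimensional Assignment Problem Minimizing the Sum of Squared Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $k$ sets of $n$ points in $\mathbb Q^d$, we wish to form $n$ disjoint clusters, each with one point from every set, so that the sum of squared distances within clusters is minimum. Kuroki and Matsui obtained the approximation ratio $5/2-3/k$ for this problem, and the ratio $2$ is also known.

We give a randomized algorithm, polynomial also in $k$ and $d$, whose expected ratio for $k\ge14$ is at most
$$2-\frac{1+\delta_k}{k-1}+\varepsilon,\qquad \delta_k=\frac{k-13}{17(k+2)},$$
where $\varepsilon>0$ is arbitrary. For $3\le k\le13$ the same bound holds with $\delta_k=0$. Both known ratios are improved for every $k\ge4$. We also show that, for every fixed $k\ge3$, attaining the ratio $2-2/k-\varepsilon$ is Unique-Games-hard under randomized reductions, even when $d=3$. The two bounds differ by less than $1/k$.

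**Key words:** multidimensional assignment problem, approximation algorithm, semidefinite programming, correlated rounding, hardness of approximation

## 1. Introduction

Let $k\ge3$, and let $G=(V_1,\dots,V_k;E)$ be a complete $k$-partite graph whose parts are $n$-sets of points in $\mathbb Q^d$. Vertices in different parts may have the same position. An edge $\{u,v\}$ has weight $\|u-v\|^2$, and the weight of a clique is the total weight of its edges. An *assignment* is a partition of the vertices into $n$ cliques of size $k$. We seek an assignment of minimum total weight, and we denote this minimum by $z^{**}$. The problem is NP-hard already for $k=3$ and $d=2$, and it describes maximum likelihood data association under Gaussian noise [9].

Our main result (Theorem 6) is a polynomial time randomized algorithm with expected ratio at most $\rho_k+\varepsilon$, where
$$\rho_k=2-\frac{1+\delta_k}{k-1},\qquad \delta_k=\max\Big\{0,\ \frac{k-13}{17(k+2)}\Big\}.$$
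The arbitrary constant $\varepsilon>0$ accounts for the numerical solution of a semidefinite program.

Kuroki and Matsui choose one part as a hub and round the fractional matchings between the hub and the other parts independently. We first evaluate this rounding exactly. Its ratio is $2-1/(k-1)$ minus two non-negative terms. The main step is to go below $2-1/(k-1)$. We show that, when the two terms are small, hub vertices can exchange partners cheaply. We then use such exchanges to correlate the $k-1$ matchings. This gives a net gain for $k\ge14$.

In Appendix A we give a randomized reduction from Unique Games to approximation within $2-2/k-\varepsilon$, for each fixed $k\ge3$ and $d=3$. A proof of Khot's Unique Games Conjecture [8] appears in the recent preprint [12]. Given that theorem, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best attainable ratio therefore lies between
$$2-\frac2k\qquad\text{and}\qquad \rho_k=2-\frac{18/17-o(1)}{k}.$$
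We do not determine its exact value, and for $k=3$ our upper bound is the known $3/2$.

Bandelt, Crama and Spieksma [1] analyzed hub heuristics, and their results give the ratio $4-6/k$ for our problem. Kuroki and Matsui [9] reduced it to $5/2-3/k$ using second-order cone programming. The ratio $2$ follows from work on Wasserstein barycenters: apply the randomized reference algorithm of von Lindheim [10, Corollary 4.5] to the uniform measures on the sets $V_i$. See also Borgwardt [3]. The best earlier guarantee that we know is thus $\min\{5/2-3/k,\,2\}$, which exceeds $\rho_k$ for all $k\ge4$. Better ratios are known for barycenters of unrestricted support, but these may split points and need not give assignments. Cheng, Mo, Song and Ding [5] review those results and treat barycenters of prescribed support size.

Our algorithm ends with the rounding procedure of [9]. Its relaxation combines the matrix constraint of Huang and Guibas [7] with variables for triples in the manner of Sherali and Adams [13]. Conflicts between exchanges are handled by a simple form of contention resolution [4]. In the appendix, arcs of a graph are simulated by densely populated segments in three dimensions. A similar device was used in [2] for the traveling salesman problem with squared distances.

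## 2. Formulations and Relaxations

This section recalls the hub formulation, introduces our relaxation, and proves two facts about its feasible solutions. We write
$$h=k-1,\qquad \gamma=1/h,$$
and we let $\widehat V$ be the vertex set of $G$. In vector expressions, a vertex stands for its position.

### 2.1. Quadratic Programming with a Hub

Fix an index $i$. A *hub system* is a family $y=(y_l)_{l\ne i}$ of doubly stochastic matrices $y_l\in\mathbb R^{V_i\times V_l}$. For $u\in V_i$, put $\bar y_l(u)=\sum_{v\in V_l}y_l(u,v)\,v$ and $\bar y_i(u)=u$.

**Procedure 1** (Kuroki–Matsui [9])**.**

**Input:** A hub system $y$.
**Output:** An assignment.

**Step 1:** Independently for each $l\ne i$, draw a perfect matching between $V_i$ and $V_l$ from a Birkhoff–von Neumann decomposition of $y_l$.

**Step 2:** For each $u\in V_i$, output the clique formed by $u$ and its $h$ partners.

The procedure takes polynomial time. A clique $\{v_1,\dots,v_k\}$ has weight $h\sum_j\|v_j\|^2-\sum_{j\ne l}v_j\cdot v_l$, where the last sum runs over ordered pairs. By independence, the expected weight of the output is
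$$F_i(y)=h\sum_{v\in\widehat V}\|v\|^2-\sum_{u\in V_i}\sum_{j\ne l}\bar y_j(u)\cdot\bar y_l(u).\tag{1}$$

### 2.2. Semidefinite Programming Relaxation

We use a symmetric matrix $X=(x(u,v))$ indexed by $\widehat V$, and one variable $x(u,v,s)$ for each 3-clique $\{u,v,s\}$.
$$\begin{array}{rll}
\text{SDPR: min.}&\sum_{\{u,v\}\in E}\|u-v\|^2x(u,v)\\
\text{s. t.}&x(u,u)=1,\quad x(u,u')=0&(u\ne u'\text{ in the same part}),\\
&\sum_{v\in V_l}x(u,v)=1&(u\notin V_l),\\
&\sum_{s\in V_j}x(u,v,s)=x(u,v)&(\{u,v\}\in E,\ u,v\notin V_j),\\
&x(u,v,s)\ge0&(\text{all 3-cliques}),\\
&X\succeq0.
\end{array}$$
Every assignment gives a feasible 0-1 solution, so the optimal value is at most $z^{**}$. When $s$ and $v$ lie in the same part and $u$ lies in another, we define $x(u,v,s)$ to be $x(u,v)$ if $s=v$, and $0$ otherwise.

We shall need an exactly feasible solution. Under the equality constraints, $X$ preserves the space of vectors that are constant on each part, and it is positive semidefinite there. At the uniform point, where edge variables equal $1/n$ and triple variables equal $1/n^2$, it is the identity on the orthogonal complement. Hence the feasible region contains a ball of inverse polynomial radius about that point, relative to the affine space defined by the equalities. The ellipsoid method [6] therefore finds a feasible rational solution within any prescribed additive error.

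The case $z^{**}=0$, in which the $k$ point sets coincide, is trivial. Otherwise $z^{**}$ is at least the smallest positive edge weight. Thus a feasible solution of value at most $(1+\varepsilon/2)z^{**}$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

### 2.3. Orthogonal Decomposition of a Feasible Solution

Fix a feasible solution $x$ of SDPR with objective value $z$. On maps $f,g:\widehat V\to\mathbb R^d$, define
$$\langle f,g\rangle=\sum_{u,v\in\widehat V}x(u,v)\,f(u)\cdot g(v),\qquad |f|^2=\langle f,f\rangle .$$
Since $X\succeq0$, factoring out the maps of norm zero gives a Euclidean space. Let $\mathcal H_i$ be the subspace of maps vanishing outside $V_i$. The orthogonal projection $P_i$ onto $\mathcal H_i$ is given by
$$(P_if)(u)=\sum_{v}x(u,v)f(v)\qquad(u\in V_i).$$
Put $Q_i=I-P_i$. For $f,f'\in\mathcal H_i$ and $g,g'\in\mathcal H_l$ with $i\ne l$, double stochasticity gives
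$$\langle f+g,f'+g'\rangle=\sum_{u\in V_i,\,v\in V_l}x(u,v)\,(f(u)+g(v))\cdot(f'(u)+g'(v)).\tag{2}$$

Let $p_i\in\mathcal H_i$ map each vertex of $V_i$ to its position. Then $z=\sum_{i<l}|p_i-p_l|^2$. For each hub $i$, the blocks of $X$ form a hub system, which we also denote by $x$. It satisfies $\bar x_l=P_ip_l$. For $l\ne i$, define $B_{il}=Q_ip_l$. The constraints on triples imply, for all $j,l\ne i$,
$$\langle B_{ij},B_{il}\rangle=\langle p_j,p_l\rangle-\langle P_ip_j,P_ip_l\rangle
=\sum_{u\in V_i,\,s\in V_j,\,v\in V_l}x(u,v,s)\,(s-\bar x_j(u))\cdot(v-\bar x_l(u)).\tag{3}$$

Next, put
$$a_i=\gamma\sum_{l\ne i}(p_l-p_i),\qquad \mu_i=P_ia_i,\qquad \xi_i=Q_ia_i=\gamma\sum_{l\ne i}B_{il},\qquad \beta_{il}=B_{il}-\xi_i .$$
Let $\operatorname{avg}$ denote the average over ordered pairs $(i,l)$ with $i\ne l$, and set
$$A=\operatorname{avg}|\xi_i|^2,\qquad C=\operatorname{avg}|\beta_{il}|^2,\qquad M=\operatorname{avg}|\mu_i|^2 .$$
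With $\bar p=\frac1k\sum_ip_i$, we have $a_i=\gamma k(\bar p-p_i)$ and $\sum_i|p_i-\bar p|^2=z/k$. Also $\sum_{l\ne i}\beta_{il}=0$. Therefore
$$A+M=\gamma^2z,\qquad \operatorname{avg}|B_{il}|^2=A+C.\tag{4}$$

The first fact gives the exact value of independent rounding.

**Proposition 2.** $\displaystyle \frac1k\sum_iF_i(x)=(2-\gamma)z-hC-h(h-1)M.$

*Proof.* We have $z=h\sum_v\|v\|^2-\sum_{j\ne l}\langle p_j,p_l\rangle$. By (1) and $Q_ip_i=0$,
$$F_i(x)-z=\sum_{j\ne l}\langle Q_ip_j,Q_ip_l\rangle=h^2|\xi_i|^2-\sum_{l\ne i}|B_{il}|^2 .$$
The average over $i$ is $h(h-1)A-hC$. Substitute $A=\gamma^2z-M$. □

The second fact will bound the cost of exchanging partners. For $l\ne i$, define
$$S_{il}=\sum_{j\ne l}P_ip_j\in\mathcal H_i,$$
where the sum includes $j=i$.

**Lemma 3.** $\displaystyle -\operatorname{avg}\langle B_{il},Q_lS_{il}\rangle\le k\Big(\gamma A+\big(3+\tfrac52\gamma\big)C+2hM\Big)+\tfrac14h^2M.$

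*Proof.* Since $\sum_jp_j=kp_i+ha_i$, we have $S_{il}=kp_i+h\mu_i-p_l+B_{il}$. Writing $T=Q_lB_{il}$, we obtain
$$\langle B_{il},Q_lS_{il}\rangle=k\langle B_{il},B_{li}\rangle+h\langle T,\mu_i\rangle+|T|^2
\ge k\langle B_{il},B_{li}\rangle-\tfrac14h^2|\mu_i|^2.\tag{5}$$
Moreover,
$$\operatorname{avg}\langle B_{il},B_{li}\rangle=\operatorname{avg}\langle\xi_i,\xi_l\rangle+\operatorname{avg}\langle\beta_{il},\beta_{li}\rangle+2\operatorname{avg}\langle\beta_{il},a_l\rangle-2\operatorname{avg}\langle\beta_{il},\mu_l\rangle .$$
The first term is at least $-\gamma A$, because $|\sum_i\xi_i|^2\ge0$. The second is at least $-C$.

For the third term, $a_l=a_i-(1+\gamma)(p_l-p_i)$ gives
$$Q_ia_l=-\gamma\xi_i-(1+\gamma)\beta_{il}.$$
As $\beta_{il}=Q_i\beta_{il}$ and $\sum_{l\ne i}\beta_{il}=0$, the third term equals $-2(1+\gamma)C$.

The fourth term, with its sign, is at least $-\frac\gamma2C-2hM$, because $2|\beta||\mu|\le\frac\gamma2|\beta|^2+2h|\mu|^2$. Inserting these four estimates into (5) proves the lemma. □

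## 3. Randomized Approximation Algorithm

We perturb the hub system before applying Procedure 1. A few hub vertices draw a random signal, and in every other part they request a partner correlated with that signal. A requested partner is taken from its current fractional owners, who receive the former partners of the requesting vertex in return.

For an edge $\{u,v\}$, put
$$\lambda(u,v)=\frac1{\max\{1/2,\ 1-x(u,v)\}}\in[1,2].$$
Below, $e_u$ denotes the unit column vector indexed by $u$.

**Procedure 4.**

**Input:** A feasible solution $x$ of SDPR, a hub $i$, and $\alpha\in[0,1/4]$. Put $\theta=1-2\alpha$.
**Output:** A hub system $y$.

**Step 1:** Independently for each $u\in V_i$, make the following choices.

- Draw $j\ne i$ uniformly, and then a *signal* $s\in V_j$ with probability $x(u,s)$.
- For each $l\ne i$, draw a *target* $t_l(u)\in V_l$, equal to $v$ with probability $x(u,v,s)/x(u,s)$.
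- Independently of these choices, declare $u$ *guided*, *auxiliary* or *idle* with probabilities $\alpha/2$, $\alpha/2$ and $1-\alpha$. A vertex that is not idle is *active*.

**Step 2:** Let $l\ne i$, let $u\ne u'$ be vertices of $V_i$, and write $v=t_l(u)$. If $u$ is the only active vertex with target $v$, and $u'$ is idle, put
$$\tau_l(u,u')=\frac{\theta\,x(u',v)}{(1-\alpha)\prod_{u''\in V_i\setminus\{u,u'\}}(1-\alpha x(u'',v))}\times
\begin{cases}\lambda(u,v)&(u\text{ guided}),\\ 2-\lambda(u,v)&(u\text{ auxiliary}).\end{cases}$$
In all other cases, put $\tau_l(u,u')=0$.

**Step 3:** Let $x_l$ be the $V_i\times V_l$ block of $X$, and let $x_l(u,\cdot)$ be its row $u$. Output
$$y_l=x_l+\sum_{u\ne u'}\tau_l(u,u')\,(e_u-e_{u'})\big(e_{t_l(u)}^\top-x_l(u,\cdot)\big)\qquad(l\ne i).$$

The gain comes from the guided vertices. The auxiliary vertices make the expected rate of exchange independent of $\lambda$, which is what allows us to use Lemma 3.

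**Algorithm 5.**

**Input:** $n$-sets $V_1,\dots,V_k\subseteq\mathbb Q^d$ and $\varepsilon>0$.
**Output:** An assignment.

**Step 1:** Find a feasible solution $x$ of SDPR with value $z\le(1+\varepsilon/2)z^{**}$.

**Step 2:** Choose a hub $i$ uniformly at random.

**Step 3:** Apply Procedure 4, with $\alpha=8/(51(k+2))$ if $k\ge14$ and $\alpha=0$ otherwise.

**Step 4:** Apply Procedure 1 to the resulting hub system.

Every step takes time polynomial in the input size and $\log(1/\varepsilon)$. We now prove the main result.

**Theorem 6.** *For all $k\ge3$, $n$ and $d$, Algorithm 5 outputs an assignment whose expected weight is at most $\rho_kz\le(\rho_k+\varepsilon)z^{**}$, where*
$$\rho_k=2-\frac1{k-1}\Big(1+\max\Big\{0,\ \frac{k-13}{17(k+2)}\Big\}\Big).$$

*Proof.* If $k\le13$, then $y=x$ and Proposition 2 applies. Assume $k\ge14$, and put $\omega=\alpha\theta$.

**Feasibility.** Condition on all the choices of an active vertex $u$, and let $v=t_l(u)$. The denominator in Step 2 of Procedure 4 is exactly the probability that $u'$ is idle and no other active vertex has target $v$. It is at least $(1-\alpha)^2\ge\theta$. Since $2-\lambda\le\lambda$, we have
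$$\tau_l(u,u')\le\lambda(u,v)x(u',v),\qquad\text{and also}\qquad \lambda(u,v)(1-x(u,v))\le1 .$$
Using $\sum_{u'\ne u}x(u',v)=1-x(u,v)$, we get
$$T_l(u):=\sum_{u'\ne u}\tau_l(u,u')\le1,\qquad \tau_l(u,u')(1-x(u,v))\le x(u',v).\tag{6}$$

Every matrix added in Step 3 has zero row and column sums. The row of an active vertex $u$ becomes $(1-T_l(u))x_l(u,\cdot)+T_l(u)e_v^\top$, which is non-negative. In the row of an idle vertex $u'$, the term indexed by $(u,u')$ decreases only the entry $(u',v)$, and by (6) the decrease is at most $x(u',v)$. For each $v$, at most one $u$ contributes such a decrease. Hence $y$ is a hub system.

**Change of the objective.** By the same conditioning, for $u'\ne u$,
$$\mathrm E[\tau_l(u,u')\mid\text{signal and targets of }u]=\omega\,x(u',t_l(u)).\tag{7}$$
Put $r_l(u)=t_l(u)-\bar x_l(u)$. Since $\Pr[t_l(u)=v]=x(u,v)$, this vector has mean zero, and (3) gives $\sum_u\mathrm E\|r_l(u)\|^2=|B_{il}|^2$. The displacement $\Delta_l=\bar y_l-\bar x_l$ satisfies
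$$\Delta_l(u)=T_l(u)r_l(u)\quad(u\text{ active}),\qquad
\Delta_l(u')=-\sum_{u\ne u'}\tau_l(u,u')r_l(u)\quad(u'\text{ idle}).$$
Expanding (1), we obtain
$$F_i(y)-F_i(x)=-2\sum_{l\ne i}\sum_u\Delta_l(u)\cdot S_{il}(u)+\sum_{l\ne i}\sum_u\|\Delta_l(u)\|^2-\sum_u\Big\|\sum_{l\ne i}\Delta_l(u)\Big\|^2.\tag{8}$$
We estimate the three terms in turn.

**First term.** By (7) and (2),
$$\begin{aligned}
\mathrm E\sum_u\Delta_l(u)\cdot S_{il}(u)
&=\omega\sum_{u,u'\in V_i,\,v\in V_l}x(u,v)x(u',v)\,(v-\bar x_l(u))\cdot(S_{il}(u)-S_{il}(u'))\\
&=\omega\sum_{u,v}x(u,v)\,(v-\bar x_l(u))\cdot\big(S_{il}(u)-(P_lS_{il})(v)\big)\\
&=\omega\langle B_{il},Q_lS_{il}\rangle .
\end{aligned}\tag{9}$$
The terms with $u'=u$ could be included because they vanish.

**Second term.** For active $u$, (6) gives $\|\Delta_l(u)\|^2\le T_l(u)\|r_l(u)\|^2$. By (7), the active vertices contribute at most $\omega|B_{il}|^2$ in expectation.

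Now let $u'$ be idle. The vertices $u$ with $\tau_l(u,u')>0$ have distinct targets and satisfy $x(u,t_l(u))<1$. By (6), $\sum_u\tau_l(u,u')(1-x(u,t_l(u)))\le1$. The Cauchy–Schwarz inequality then yields
$$\|\Delta_l(u')\|^2\le\sum_{u:\,\tau_l(u,u')>0}\frac{\tau_l(u,u')\,\|r_l(u)\|^2}{1-x(u,t_l(u))}.$$
When we sum over $u'$ and apply (7), the denominator cancels. Altogether,
$$\mathrm E\sum_u\|\Delta_l(u)\|^2\le2\omega|B_{il}|^2.\tag{10}$$

**Third term.** Fix $u$. Let $g=g(u)=s-\bar x_j(u)$, where $s\in V_j$ is the signal of $u$. This vector has mean zero, and (3) gives
$$\sum_u\mathrm E\|g(u)\|^2=\gamma\sum_{j\ne i}|B_{ij}|^2,\qquad \sum_{l\ne i}\sum_u\mathrm E[g(u)\cdot r_l(u)]=h|\xi_i|^2.\tag{11}$$
Given all the choices of a guided vertex $u$, with $v=t_l(u)$, the conditional mean of $\Delta_l(u)$ is
$$\theta\lambda(u,v)(1-x(u,v))\,r_l(u)=\theta\big(1-(2x(u,v)-1)_+\big)r_l(u).\tag{12}$$

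At most one $v\in V_l$ has $\pi:=x(u,v)>1/2$. If there is one, let $J$ be the indicator of the event $t_l(u)=v$. Since $\mathrm Eg=0$,
$$\|\mathrm E[Jg]\|^2=\|\mathrm E[(J-\pi)g]\|^2\le\pi(1-\pi)\,\mathrm E\|g\|^2 .$$
The same inequality holds for $r_l=r_l(u)$, which is constant on the event $J=1$. As $(2\pi-1)(1-\pi)\le1/8$, we obtain
$$\mathrm E\big[(2x(u,t_l(u))-1)_+\,g\cdot r_l\big]=\frac{2\pi-1}{\pi}\,\mathrm E[Jg]\cdot\mathrm E[Jr_l]\le\frac{\mathrm E\|g\|^2+\mathrm E\|r_l\|^2}{16}.\tag{13}$$
If there is no such $v$, the left side is zero and the bound still holds.

For guided $u$, we apply $\|D\|^2\ge2c\,g\cdot D-c^2\|g\|^2$ with $D=\sum_l\Delta_l(u)$ and $c=\frac34\theta h$. For the other vertices we use $\|D\|^2\ge0$. Averaging over $i$ and using (4) and (11)–(13), we find
$$\begin{aligned}
\frac1k\sum_i\mathrm E\sum_{u\in V_i}\Big\|\sum_{l\ne i}\Delta_l(u)\Big\|^2
&\ge\frac\alpha2\,\theta^2h^2\Big(\frac32\Big(A-\frac{A+C}8\Big)-\frac9{16}(A+C)\Big)\\
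&=\frac38\,\omega\theta h^2(A-C).
\end{aligned}\tag{14}$$

**Combination.** Put $\kappa=\frac38\theta h-4-2\gamma$. From (8)–(10), (14), Lemma 3 and $\theta\le1$,
$$\frac1k\sum_i\mathrm E[F_i(y)-F_i(x)]\le\omega h\Big(-\kappa A+\big(\tfrac{51}8h+13+5\gamma\big)C+\big(\tfrac92h^2+4h\big)M\Big).$$
Substitute $A=\gamma^2z-M$. Since $\omega\le\alpha=8/(51(h+3))$, $\kappa\le\frac38h$ and $h\ge13$, we have
$$\omega\big(\tfrac{51}8h+13+5\gamma\big)\le1,\qquad \omega\big(\tfrac92h^2+4h+\kappa\big)\le\tfrac{12}{17}h\le h-1 .$$
The terms in $C$ and $M$ are therefore absorbed by those in Proposition 2. The expected weight of the output is at most $(2-\gamma-\gamma\omega\kappa)z$.

Finally, $\theta^2h\ge h-4\alpha h\ge h-\frac{32}{51}$ and $\gamma\le\frac1{13}$, so
$$\omega\kappa=\frac{\theta^2h-\theta(32+16\gamma)/3}{17(k+2)}\ge\frac{h-12}{17(k+2)}=\delta_k .$$
This proves the bound $\rho_kz$. Since $\rho_k\le2$, it is at most $(\rho_k+\varepsilon)z^{**}$. □

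## Appendix

## A. Hardness Result

We reduce Unique Games to a flow problem, and that problem to ours with $d=3$. Throughout the appendix, $k\ge3$ is fixed, and all notation other than $k$, $V_i$ and $z^{**}$ is introduced afresh.

A *unique game* $\Gamma$ consists of a multigraph without loops or isolated vertices, a finite alphabet $\Sigma$, and a permutation $\pi_e$ of $\Sigma$ for each directed edge $e$. Reversing an edge inverts its permutation. A labeling $\psi$ of the vertices satisfies $e=(v,v')$ if $\pi_e(\psi(v))=\psi(v')$. The largest fraction of edges satisfied by a labeling is $\operatorname{val}(\Gamma)$.

For any two labelings $\psi,\psi'$ and a uniformly random directed edge $e=(v,v')$,
$$\Pr[\pi_e(\psi(v))=\psi'(v')]\le4\operatorname{val}(\Gamma).\tag{15}$$
To see this, let each vertex choose between the two labelings at random.

### A.1. A Flow Problem

Let $\chi_1,\dots,\chi_k$ be the unit vectors of $\mathbb Z^k$, and let $\equiv$ denote equality modulo multiples of $(1,\dots,1)$. Put $q(g)=\sum_{i<j}(g_i-g_j)^2$ for $g\in\mathbb Z^k$.

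**Problem 7.**

**Instance:** An oriented simple graph without isolated nodes, positive integer arc lengths $\ell(a)$ given in unary, and supplies $b(w)\in\{0,1\}^k$ with $\sum_wb(w)\equiv0$.

**Task:** Minimize the cost $\sum_a\ell(a)q(f(a))$ over all *flows*. A flow is a map $f$ from arcs to $\mathbb Z^k$ whose net outflow at each node $w$ is $\equiv b(w)$.

A *0-1 flow* has all its values in $\{0,1\}^k$. The negative of a 0-1 vector is congruent to a 0-1 vector, so such vectors can be sent in either direction along an arc.

**Lemma 8.** *Given an instance of Problem 7 and an integer $Z_0$ in unary, one can construct in polynomial time sets $V_1,\dots,V_k\subseteq\mathbb Q^3$ of equal size and an integer $T>0$ such that:*

1. *if there is a 0-1 flow of cost $Z$, then $Tz^{**}\le Z+1$;*
2. *if $Tz^{**}\le Z_0$, then there is a flow of cost at most $Tz^{**}+1$.*

*Proof.* Subdivide the arcs so that all lengths are one, and let $\nu$ be the number of nodes. Place the nodes at $(t,t^2,t^3)$ for $t=1,\dots,\nu$, and draw each arc as a segment. Any four nodes are affinely independent, so segments meet only at common ends.

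Divide a segment $a$ of Euclidean length $\|a\|$ into $T_a=T\|a\|^2$ equal *steps*. Each step has squared length $1/(TT_a)$. The ends of steps are called *sites*. Put one vertex of each $V_l$ at every interior site, and put $\nu+b_l(w)$ vertices of $V_l$ at the node $w$. The sets have equal size because $\sum_wb(w)\equiv0$.

We allow coincident vertices for now, and prove the claims with error $1/2$ and with $Z_0+1$ in place of $Z_0$. A sufficiently small perturbation, of polynomial bit length, then separates the vertices.

(1) Whenever $f_l(a)=1$, reassign one vertex of $V_l$ from each site of $a$, other than its head, to the next site towards the head. Each vertex is reassigned at most once. Every site then holds equally many vertices of all parts, and we form cliques within sites. A clique at an interior site of $a$ has weight $q(f(a))/(TT_a)$. The cliques at nodes have total weight $O(\nu^2/T^2)$, which is below $1/(2T)$ for a sufficiently large polynomial $T$.

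(2) Choose an inverse polynomial $\zeta>0$ with $(Z_0+1)((1-3\zeta)^{-2}-1)\le1/2$ and $\zeta\|a\|<1/4$ for all $a$. The *core* of a segment is what remains after removing a fraction $\zeta$ at each end. By affine independence and Cramer's rule, a core is at distance at least $\zeta/\operatorname{poly}(\nu)$ from all nodes and all other segments.

Every clique of an optimal assignment has diameter at most $\sqrt{(Z_0+1)/T}$. For a sufficiently large polynomial $T$, a clique that meets a core therefore lies in the interior of that segment. Every other clique lies near a single node.

Cut each segment in a step at its middle. This divides the sites into cells, one for each node. Among the cliques lying in $a$, let $f_l(a)$ be the number whose $V_l$-vertex is on the tail side of the cut, minus the number whose $V_1$-vertex is on that side. Counting vertices in the cell of $w$ shows that the net outflow of $f_l$ at $w$ is $b_l(w)-b_1(w)$. Thus $f$ is a flow.

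The signed number of clique edges from $V_i$ to $V_j$ across the cut is $f_i(a)-f_j(a)$. This number does not change when the cut moves past a site of the core, since that site has one vertex of each part. So each of at least $(1-3\zeta)T_a$ steps is crossed by at least $|f_i(a)-f_j(a)|$ such edges. At most $T_a$ edges are involved, because their $V_i$-ends are distinct interior sites. By the Cauchy–Schwarz inequality, their total weight is at least
$$(1-3\zeta)^2(f_i(a)-f_j(a))^2/T.$$
Summing over all $a$ and $i<j$ proves the claim. □

### A.2. Construction of the Network

Let $r$ be a large integer, and put $R=r^3$ and $L=r^4$. We shall later choose constants $\vartheta$, $K$ and $\eta\le r^{-4}$, in this order, depending only on $k$ and $r$. Constants hidden in $O(\cdot)$ depend only on $k$ unless stated otherwise.

**The lattice.** Let $o_1,\dots,o_{k-1}$ be the unit vectors of $\mathbb Z^{k-1}$, and let $o_k=0$. For each $y\in\{0,\dots,L-1\}^{k-1}$ and each $l$, create an arc of *color* $l$ from a node $(y+o_l)^+$ to a node $y^-$. Every minus node has one arc of each color. A plus node with fewer than $k$ arcs is a *boundary* node. There are $O(L^{k-2})$ boundary nodes.

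Define heights by
$$\varphi_l(y^\pm)=y_l\quad(l<k),\qquad \varphi_k(y^-)=-\sum_jy_j,\qquad \varphi_k(y^+)=1-\sum_jy_j .$$
Then $\varphi_l$ drops by one along an arc of color $l$ and is constant along all other arcs.

Group the nodes $y^\pm$ into *blocks* according to the vector $\lfloor y/r^2\rfloor$. An arc is *crossing* if its ends lie in different blocks, and *inner* otherwise. At most a fraction $r^{-2}$ of the arcs are crossing. A block has at most $c_0=2r^{2(k-1)}$ nodes. Each height varies by $O(r^2)$ within a block and by $O(L)$ overall.

**The base graph.** Let $N$ be a large integer. Let $F$ be the set of pairs $c=(e,t)$, where $e$ is a directed edge of $\Gamma$ and $1\le t\le N$. Write $c^{-1}=(e^{-1},t)$, and let $F_v$ consist of the pairs whose edge starts at $v$.

The nodes of the base graph are the pairs $(p,c)$, where $p$ is a lattice node and $c\in F$. For each lattice arc $(p,p')$, choose independent uniformly random permutations $\sigma,\sigma'$ of $F$ that preserve every $F_v$. For each $c=(e,t)$, create one base arc as follows.

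- If $(p,p')$ is inner, join $(p,\sigma(c))$ to $(p',\sigma'(c))$, with the identity as its constraint.
- If $(p,p')$ is crossing, join $(p,\sigma(c))$ to $(p',\sigma'(c^{-1}))$, with $\pi_e$ as its constraint.

The base graph has $m=kL^{k-1}|F|$ arcs and maximum degree $k$. The product of a block and a set $F_v$ is a *cloud* belonging to $v$.

**The network.** Every base node $w$ gets copies $(w,s)$ for $s\in\Sigma$, and one extra node $w^*$. A base arc $(w,w')$ with constraint $\pi$ gives the arcs $((w,s),(w',\pi(s)))$ for $s\in\Sigma$. They have length $1$ if the arc is inner and length $r$ if it is crossing. We also join $w^*$ to every copy of $w$ by a *long* arc of length $R$. Colors and heights are inherited from the lattice, and $w^*$ has the heights of $w$. A *sheet* is the product of a cloud and a single label.

If $w$ lies over a boundary node, let $b(w^*)$ be the sum of $\chi_l$ over the colors $l$ present at $w$. All other supplies are zero. Each color occurs equally often, so $\sum b\equiv0$. Call the resulting instance $H$.

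**Lemma 9.** *If $\operatorname{val}(\Gamma)\ge1-\eta$, then $H$ has a 0-1 flow of cost at most $(1+O(1/r))(k-1)m$.*

*Proof.* Take a labeling of $\Gamma$, and give each base node $w$ the label $\psi(w)$ of the vertex to which its cloud belongs. For each base arc $(w,w')$ of color $l$, send $\chi_l$ along its copy starting at $(w,\psi(w))$. If this copy does not end at $(w',\psi(w'))$, continue to that node through $w'^*$. For each boundary node $w$, send $b(w^*)$ from $w^*$ to $(w,\psi(w))$.

Since $\sum_l\chi_l\equiv0$, this defines a flow. Every arc carries a 0-1 vector or its negative. For an optimal labeling, the cost is at most
$$(k-1)m+O\big(r\cdot r^{-2}+R\eta+R/L\big)m.\qquad\square$$

### A.3. Games of Small Value

A *listing* chooses at most $K$ sheets over each cloud. A *link* of a listing is a non-backtracking walk in $H$ with at most $R$ arcs, none of them long, that starts in a listed sheet with a crossing arc and ends in a listed sheet. Walks may use arcs in either direction.

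**Lemma 10.** *There is $\vartheta=\vartheta(k,r)>0$ with the following property. Fix $K$, $\eta$ and $\Sigma$, suppose $\operatorname{val}(\Gamma)\le\eta$, and let $N$ be a sufficiently large polynomial in the size of $\Gamma$. Then, with probability at least $2/3$:*

1. *in every cloud, belonging to a vertex $v$, every set of $t\le\vartheta|F_v|$ nodes spans at most $(1+1/r)t$ arcs;*
2. *every listing has at most $10k^RK^2\eta m$ links.*

*Proof.* In this proof, hidden constants may depend on all the fixed parameters.

(1) Within a cloud, the lattice arcs give independent uniformly random perfect matchings. Put $N_v=|F_v|\ge N$, and fix a set of $t\le N_v/2$ nodes. At most $kt$ inner arcs have their tails in the set. When they are exposed one at a time, each has its head in the set with conditional probability at most $2t/N_v$. Hence some $t$-set violates the claim with probability at most
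$$\binom{c_0N_v}{t}2^{kt}\Big(\frac{2t}{N_v}\Big)^{(1+1/r)t}\le\big(c_1(t/N_v)^{1/r}\big)^t,$$
where $c_1=c_1(k,r)$. Choose $\vartheta\le1/2$ with $c_1\vartheta^{1/r}\le1/2$. The sum over $1\le t\le\vartheta N_v$ is then $O(N^{-1/r})$. A union bound over the $O(|V(\Gamma)|)$ clouds makes the failure probability at most $1/6$.

(2) Every link projects to a non-backtracking lattice walk with at most $R$ arcs, the first of which is crossing. There are at most $2k^Rm/|F|$ such lattice walks. Fix one of them and a listing, and let $Y$ be the number of links over this walk.

Lift the walk to the base graph from a uniformly random $c\in F$, exposing values of the permutations only as they are needed. Until a node is repeated, every arc of the lift is new, and each exposed value is uniform on all but at most $R$ elements of the relevant set $F_v$. Up to an error $O(1/N)$ in total variation, the edges of $\Gamma$ met at the crossing arcs therefore form a stationary random walk on $\Gamma$ with at least one step.

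Cover the listed labels over the final block by $K$ labelings $\psi'$ of $\Gamma$. In the random walk, condition on everything before the last crossing step, which starts at a vertex $v$. A given initial label is carried to the label prescribed by $\psi'$ with probability at most
$$\max_{s\in\Sigma}\ \Pr_{e=(v,v')}[\pi_e(s)=\psi'(v')].$$
By (15), the mean of this quantity over $v$ is at most $4\eta$. There are at most $K$ initial labels, so $\mathrm EY\le(4\eta+O(1/N))K^2|F|$.

We now use the bounded differences inequality for permutations (see [11]). Suppose that a function of independent uniformly random permutations, with $n'$ entries in total, changes by at most $c'$ under any transposition. Then it exceeds its mean by $t$ with probability at most $\exp(-t^2/(2n'c'^2))$.

A transposition alters two base arcs, and hence at most $2R$ of the lifts. We may thus take $c'=2RK$ and $n'=2R|F|$. For large $N$, this gives
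$$\Pr[Y>5\eta K^2|F|]\le e^{-\Omega(|F|)}.$$
The number of listings is $2^{O(|V(\Gamma)|)}=2^{O(|F|/N)}$. A union bound over listings and lattice walks makes the failure probability at most $1/6$. □

**Lemma 11.** *For suitable $K$ and $\eta$, depending only on $k$ and $r$, the two properties of Lemma 10 imply that every flow in $H$ has cost at least $(2-2/k-O(r^{-1/2}))(k-1)m$.*

*Proof.* Let $f$ be a flow of cost $Z$. We may assume $Z\le2km$.

For $g\in\mathbb Z^k$, put $g^{(l)}=\sum_j(g_l-g_j)$. This integer depends only on the class of $g$ modulo $(1,\dots,1)$, and
$$|g^{(l)}|\le(g^{(l)})^2\le kq(g).$$
For each $l$, the map $f^{(l)}$ is an ordinary integer flow with supplies $b^{(l)}$. Decompose it into unit cycles and simple unit paths that follow its direction on every arc, and discard the cycles. We call the paths *$l$-paths*. They begin and end at starred nodes. Taking all $l$ together, we have two bounds, the second by the Cauchy–Schwarz inequality.

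- **(P1)** The total length of the paths is $O(m)$.
- **(P2)** Any set of at most $\delta m$ arcs is traversed $O(\sqrt\delta\,m)$ times.

The *gain* of an $l$-path, or of a part of it, is the drop of $\varphi_l$ along it. The total gain is $\sum_l\sum_wb^{(l)}(w)\varphi_l(w)$, which does not depend on $f$. The construction in Lemma 9 gives a flow for any labeling. Evaluating the total gain arc by arc on that flow shows that it equals $(k-1)m$. We now bound it in terms of $Z$.

The *support* consists of the arcs with $f(a)\not\equiv0$, together with their ends. Each such arc has $q(f(a))\ge k-1$, so the support has at most $3m$ arcs and $6m$ nodes. A sheet over a cloud belonging to $v$ is *heavy* if it contains more than $\vartheta|F_v|$ support nodes, and *light* otherwise. A cloud is *crowded* if it has more than $K$ heavy sheets. The crowded clouds contain at most $6c_0m/(K\vartheta)$ base nodes in total. We list the heavy sheets of all clouds that are not crowded.

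*Exceptional paths.* Every path gains $O(L)$. By (P1), the paths with more than $rL$ arcs gain $O(m/r)$ in total. If a shorter path visits a sheet over a crowded cloud, then it starts at some $w^*$ for which $w$ is within $rL$ arcs of that cloud in the base graph. At most $k^2$ paths start at each node. There are thus $O(k^{rL}c_0m/(K\vartheta))$ such paths. We choose $K$ so large that they also gain $O(m/r)$. We remove both kinds of paths. Every heavy sheet visited by a remaining path is listed.

*Long and crossing arcs.* Long arcs give no gain. By (P1), crossing arcs give $O(m/r)$.

*Listed sheets.* A visit of a path to a listed sheet gains $O(r^2)$. Consider the portion of the path from the end of this visit to the next visit to a listed sheet, or to the end of the path if there is none. This portion either has length at least $R$ or is a link, because every path ends with a long arc.

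By (P1), there are $O(m/R)$ portions of the first kind. Choose $\eta\le r^{-4}$ so that $k^RK^2\eta\le R^{-2}$. Applying (P2) to the set of first arcs of links shows that there are also $O(m/R)$ portions of the second kind. Hence the gain inside listed sheets is $O(r^2m/R)=O(m/r)$.

*Light sheets.* Let $W$ be the set of support nodes in light sheets, and let $\deg$ denote degree in the support. Nodes of $W$ have supply zero, so their degrees are at least two. The support has $O(m/r)$ crossing or long arcs. Together with Lemma 10(1), this gives
$$\sum_{w\in W}(\deg w-2)\le\frac2r|W|+O(m/r)=O(m/r).$$
Call a node of $W$ *plain* if it lies over a minus node and has exactly two support arcs, both inner. By the preceding estimates, all but $O(m/r)$ inner support arcs of light sheets have a plain head. By (P2), the other arcs give a gain of $O(m/\sqrt r)$.

The two arcs entering a plain node have distinct colors $l$ and $l'$, and their values are congruent to $g$ and $-g$ for some $g$. Put $D=\max_jg_j-\min_jg_j$. The gain on the two arcs is at most
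$$(g^{(l)})_++(-g^{(l')})_+\le kD.$$
Indeed, the left side equals $k(g_l-g_{l'})$ when both terms are positive, and it is at most $(k-1)D$ otherwise. The cost of the two arcs is
$$2q(g)\ge2\sum_{i<j}|g_i-g_j|\ge2(k-1)D .$$

Adding all the contributions, we obtain
$$(k-1)m\le\frac{k}{2(k-1)}\,Z+O(m/\sqrt r),$$
which proves the lemma. □

These lemmas combine to give the hardness result.

**Theorem 12.** *For every $k\ge3$ and $\varepsilon>0$, there is $\eta>0$ with the following property. For every fixed alphabet $\Sigma$, a randomized polynomial time algorithm maps a unique game $\Gamma$ over $\Sigma$ to sets $V_1,\dots,V_k\subseteq\mathbb Q^3$ of equal size and a number $Z>0$ such that:*

- *if $\operatorname{val}(\Gamma)\ge1-\eta$, then $z^{**}\le Z$;*
- *if $\operatorname{val}(\Gamma)\le\eta$, then $z^{**}>(2-2/k-\varepsilon)Z$ with probability at least $2/3$.*

*Proof.* The network $H$ has polynomial size. Apply Lemma 8 to it with $Z_0=2km$. In the first case, Lemma 9 gives
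$$Tz^{**}\le(1+O(1/r))(k-1)m+1,$$
and we let $TZ$ be this bound. In the second case, Lemmas 10 and 11 give
$$Tz^{**}\ge(2-2/k-O(r^{-1/2}))(k-1)m-1$$
with probability at least $2/3$. Since $m\ge r$, it suffices to take $r$ large. □

The Unique Games Conjecture [8], proved in the preprint [12], states that for every $\eta>0$ there is an alphabet for which distinguishing $\operatorname{val}(\Gamma)\ge1-\eta$ from $\operatorname{val}(\Gamma)\le\eta$ is NP-hard. Assume this statement, and fix $k\ge3$ and $d\ge3$. By Theorem 12, Markov's inequality and repetition, a polynomial time algorithm whose expected ratio is a constant below $2-2/k$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## References

[1] Bandelt, H.-J., Crama, Y., Spieksma, F. C. R.: Approximation algorithms for multi-dimensional assignment problems with decomposable costs. *Discrete Applied Mathematics*, **49** (1994), 25–50.

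[2] de Berg, M., van Nijnatten, F., Sitters, R., Woeginger, G. J., Wolff, A.: The traveling salesman problem under squared Euclidean distances. *Proceedings of STACS*, 2010.

[3] Borgwardt, S.: An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. *Operational Research*, **22** (2022).

[4] Chekuri, C., Vondrák, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, **43** (2014), 1831–1879.

[5] Cheng, K., Mo, G., Song, S., Ding, H.: A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974, 2026.

[6] Grötschel, M., Lovász, L., Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*. 1988, Springer.

[7] Huang, Q.-X., Guibas, L.: Consistent shape maps via semidefinite programming. *Computer Graphics Forum*, **32** (2013), 177–186.

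[8] Khot, S.: On the power of unique 2-prover 1-round games. *Proceedings of STOC*, 2002, 767–775.

[9] Kuroki, Y., Matsui, T.: Approximation algorithm for multidimensional assignment problem minimizing the sum of squared errors. Technical Report METR 2007–03, The University of Tokyo, 2007.

[10] von Lindheim, J.: Simple approximative algorithms for free-support Wasserstein barycenters. arXiv:2203.05267, 2022.

[11] McDiarmid, C.: On the method of bounded differences. In: *Surveys in Combinatorics*, 1989, Cambridge University Press, 148–188.

[12] OpenAI: The Unique Games Theorem. Preprint, September 2026, github.com/openai/math.

[13] Sherali, H. D., Adams, W. P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, **3** (1990), 411–430.
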